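# When Is Network Parallel Trends Robust to the Exposure Mapping?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which treatment assignment mechanisms allow network conditional parallel trends to survive misspecification of the exposure mapping. For all mappings that rise in unit steps, these mechanisms form an explicit exponential family. A monotone binary exposure admits dependent treatments only within closed groups on which it is the closure operator of a matroid. The number of treated neighbors admits only an Ising model with one coupling constant, and coarsening the count at a single unit forces independence throughout a connected, non-complete network. The restrictions are stable: with bounded neighborhoods, adjusting for the usual coarse exposures lowers the worst-case bias of naive difference-in-differences by at most a constant factor. Finally, when treatment is the smallest equilibrium of a probit or logit game with positive peer effects, no local exposure mapping is robust on a network of large diameter.

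## 1 Introduction

Difference-in-differences (DID) designs on networks compare treated and untreated units that have the same exposure to the treatment of others. Xiao and Sun (2025) justify this comparison by a network conditional parallel trends (NCPT) assumption. Their framework allows treatments to be dependent given all covariates and the network, and it does not ask the exposure mapping to be correctly specified. Neither feature creates spillover bias without the other. We ask when the two can be had together.

For one unit the answer is immediate. NCPT is insensitive to omitted spillovers exactly when the unit's treatment is independent of the other treatments given its exposure. We call this *balance*. It looks much weaker than independence, since it lets the propensity score be any function of the exposure. However, NCPT is imposed at $n$ units that share one treatment vector, and the $n$ conditions need not be compatible.

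Our main contribution is to solve this compatibility problem. Theorem 1 lists all balanced assignment laws for a class of mappings that includes counts, binned counts and every monotone binary exposure. Theorem 2 shows that in the binary case dependence requires a matroid structure, which confines it to groups where everyone is exposed to everyone else and to no outsider. Theorem 3 treats counts. Theorems 4 and 5 turn the restrictions into lower bounds on worst-case bias that do not vanish as the network grows. Theorem 6 shows that a standard game of selection into treatment defeats every local mapping, at every positive value of the peer effect.

Earlier work gives sufficient conditions for such comparisons to be causal. Sävje (2024) separates the definition of an exposure from its correctness, and Xu (2023) brings this view to DID. Leung (2026) shows that misspecification combined with correlated treatments can reverse signs. He rules this out through independent assignment, saturation designs, or restrictions on interference. Owusu and Avila Márquez (2026) show that the interference bias of standard formulas, including DID, vanishes under a conditional independence condition on assignments, and they bound it by a total variation distance. Our Proposition 1 is the exposure-conditional form of their observation. Sato and Sugasawa (2026) condition on the full vector of nearby treatments, and Schröder et al. (2026) give bounds under misspecified exposures. To our knowledge, the joint laws that are balanced at all units have not been characterized before. The question is in the spirit of Roth and Sant'Anna (2023), who ask when parallel trends is invariant to the scale of the outcome.

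Our tools have older sources. The compatibility identity for conditional distributions is due to Brook (1964) and Besag (1974). Theorem 3(a) is a network analogue of the characterization of the Strauss point process (Strauss 1975; Kelly and Ripley 1976). The laws in Theorem 2 are random-cluster measures (Fortuin and Kasteleyn 1972; see Sokal 2005 for matroids). It is standard that their conditional probabilities take two values, and we prove a converse. Theorem 5(a) is the familiar irreducibility of the one-spin facilitated model of Fredrickson and Andersen (1984), read in our setting.

Section 2 sets up the problem and Section 3 characterizes balanced assignments. Section 4 bounds the bias when balance fails, Section 5 studies strategic selection, and Section 6 discusses implications. Proofs are in the Appendix.

## 2 Problem Setup

The units $\mathcal N=\{1,\dots,n\}$ are linked by an undirected network $\boldsymbol A$. Let $\mathcal N(i,K)$ be the set of units within distance $K$ of $i$. All probabilities are conditional on $\boldsymbol A$ and the covariates $\boldsymbol X$, so every parameter below may depend on $(\boldsymbol X,\boldsymbol A)$ arbitrarily.

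We identify the treatment vector $\boldsymbol D$ with the set of treated units and write $P(S)=\mathbb P(\boldsymbol D=S)$. We abbreviate $S\cup\{j\}$ to $S+j$ and $S\setminus\{j\}$ to $S-j$. For $j\notin S$, put $\partial_jf(S)=f(S+j)-f(S)$. Let $c_i(S)$ be the number of neighbors of $i$ in $S$.

An exposure mapping is a family of functions $G_i(S)$, $S\subseteq\mathcal N-i$. We also write $G_i$ for the realized value $G_i(\boldsymbol D_{-i})$. Let $R_i$ be the set of units on which the function $G_i$ depends. The mapping is *$K$-local*, for $K\ge1$, if $R_i\subseteq\mathcal N(i,K)$ for all $i$. Define

$$e_i(g)=\mathbb P(D_i=1\mid G_i=g),\qquad \lambda_i(S)=\operatorname{logit}e_i(G_i(S)).$$

**Assumption 1 (Overlap).** Every value $g$ of every function $G_i$ has positive probability, and $\varepsilon\le e_i(g)\le1-\varepsilon$ for some $\varepsilon>0$.

**Assumption 2 (Unit Steps).** $G_i(\emptyset)=0$, and $\partial_jG_i(S)\in\{0,1\}$ for all $i\ne j$ and $S\subseteq\mathcal N-i-j$.

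Assumption 1 follows from the overlap condition of Xiao and Sun (2025) imposed on the whole population. Assumption 2 covers both of their examples, $G_i=\mathbf 1\{c_i>0\}$ and $G_i=c_i$. It also covers counts over arbitrary sets, binned counts, and thresholds of nonnegatively weighted sums.

### 2.1 Causal estimands and balance

There are two periods, and the first-period outcome $Y_{i1}$ is unaffected by treatment. Since the mapping may be misspecified, we read the potential outcome "at exposure $g$" as $Y_{i2}(d,\boldsymbol D_{-i})$ on the event $G_i=g$, following Xu (2023). The direct effect on the treated is

$$\tau_i(g)=\mathbb E[Y_{i2}(1,\boldsymbol D_{-i})-Y_{i2}(0,\boldsymbol D_{-i})\mid D_i=1,G_i=g].$$

The overall effect $\tau^{DATT}$ averages $\tau_i(g)$ over $g$ with weights $\mathbb P(G_i=g\mid D_i=1)$, and then over $i$. NCPT holds at $(i,g)$ if

$$\mathbb E[Y_{i2}(0,\boldsymbol D_{-i})-Y_{i1}\mid D_i=d,G_i=g]$$

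is the same for $d=0$ and $d=1$. The difference between these two means is the bias of the DID contrast for $\tau_i(g)$.

**Definition 1.** The law $P$ is *balanced at $(i,g)$* if $D_i$ and $\boldsymbol D_{-i}$ are independent given $G_i=g$. It is *balanced* if this holds for all $i$ and $g$.

Adding a spillover $s(\boldsymbol d_{-i})$ to $Y_{i2}(\boldsymbol d)$ leaves $\tau_i(g)$ unchanged and shifts the bias by

$$B_i(g;s)=\mathbb E[s(\boldsymbol D_{-i})\mid D_i=1,G_i=g]-\mathbb E[s(\boldsymbol D_{-i})\mid D_i=0,G_i=g].$$

**Proposition 1.** *Suppose Assumption 1 holds, and fix any potential outcomes with finite means. If $P$ is balanced at $(i,g)$, adding $s$ has no effect on whether NCPT holds there. Otherwise, the functions $s$ for which it holds form an affine hyperplane.*

Without balance, then, NCPT fails for almost every spillover, including arbitrarily small ones. To measure the failure, say that $s$ has *range $r$* at $i$ if it depends only on treatments in $\mathcal N(i,r)-i$. Fix $r$ and define

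$$\delta_i(g)=\sup_s|B_i(g;s)|,\qquad \delta_i=\sum_g\mathbb P(G_i=g\mid D_i=1)\,\delta_i(g),$$

$$\delta_i^{\rm naive}=\sup_s\big|\mathbb E[s\mid D_i=1]-\mathbb E[s\mid D_i=0]\big|,$$

where $s$ runs over $[0,1]$-valued functions of range $r$.

Suppose each unit's untreated trend is such a function plus noise that is mean independent of $\boldsymbol D$. For a $K$-local mapping and $r\ge K$, the average $n^{-1}\sum_i\delta_i$ is the worst-case bias of exposure-adjusted DID for $\tau^{DATT}$. The average $n^{-1}\sum_i\delta_i^{\rm naive}$ is the worst-case bias of naive DID, which conditions on $(\boldsymbol X,\boldsymbol A)$ but ignores exposure.

### 2.2 Motivation

Under Assumption 1, balance is equivalent to

$$P(S+i)=e^{\lambda_i(S)}P(S)\qquad\text{for all }i\text{ and }S\subseteq\mathcal N-i.\tag{1}$$

Hence $P$ is everywhere positive. Adding $i$ and $j$ to $S$ in the two possible orders gives

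$$\partial_j\lambda_i(S)=\partial_i\lambda_j(S).\tag{2}$$

**Example 1.** Take the path $1-2-3$ and $G_i=\mathbf 1\{c_i>0\}$. Once unit 3 is treated, unit 1 cannot change the exposure of unit 2, so $\partial_1\lambda_2(\{3\})=0$. By (2), the odds of unit 1 cannot respond to unit 2 either, although unit 1 has no other neighbor. The coarseness of one unit's exposure thus restricts the behavior of another.

For instance, the law $P(\boldsymbol d)\propto2^{d_1d_2+d_2d_3}$ is not balanced. If the true spillover on unit 2 is its share of treated neighbors, then $B_2(1;s)=3/4-2/3=1/12$.

## 3 Characterization of Balanced Assignments

### 3.1 The general case

Under Assumption 2, call $(i,g)$ a *step* if $1\le g\le G_i(\mathcal N-i)$. It represents the move of $G_i$ from $g-1$ to $g$. For $i\neq j$ and $S\subseteq\mathcal N-i-j$, let

$$\sigma_i(S,j)=\begin{cases}(i,G_i(S+j))&\text{if }\partial_jG_i(S)=1,\\ *&\text{if }\partial_jG_i(S)=0.\end{cases}$$

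The *step graph* has the steps and the symbol $*$ as its vertices. It joins $\sigma_i(S,j)$ to $\sigma_j(S,i)$ for all $i,j,S$. A connected component is *free* if it does not contain $*$. For a free component $C$, define

$$G_i^C(S)=\#\{g\le G_i(S):(i,g)\in C\},\qquad T_C(S)=\sum_{i\in S}G_i^C\big(S\cap\{1,\dots,i-1\}\big).$$

**Theorem 1.** *Under Assumptions 1 and 2, $P$ is balanced if and only if*

$$P(S)\propto\exp\Big\{\sum_{i\in S}\alpha_i+\sum_{C\ \mathrm{free}}\beta_C\,T_C(S)\Big\}\tag{3}$$

*for some real $\alpha_i$ and $\beta_C$. In that case $\lambda_i=\alpha_i+\sum_C\beta_CG_i^C$, the parameters are unique, and the treatments are independent if and only if every $\beta_C$ is zero.*

The step graph is determined by the mapping alone. Its free components count the dependence parameters that the mapping can absorb.

### 3.2 Binary exposures

A *matroid* on a finite set $B$ is given by a rank function $\operatorname{rk}$, with $\operatorname{rk}(\emptyset)=0$, whose increments $\partial_u\operatorname{rk}(S)$ lie in $\{0,1\}$ and are nonincreasing in $S$. A set $S$ *spans* $u\notin S$ if $\partial_u\operatorname{rk}(S)=0$. A *circuit* is a minimal set $Z$ with $\operatorname{rk}(Z)<|Z|$. The matroid is *connected* if every two elements lie in a common circuit.

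**Definition 2.** A set $B$ of at least two units is a *matroid block* if it carries a connected matroid, with rank function $\operatorname{rk}_B$, such that $G_i(S)=\mathbf 1\{S\cap B\text{ spans }i\}$ for all $i\in B$ and $S\subseteq\mathcal N-i$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and every $G_i$ takes values in $\{0,1\}$.*

*(a) The matroid blocks are disjoint, and $R_i=B-i$ for every unit $i$ in a block $B$.*

*(b) $P$ is balanced if and only if, for some real $\alpha_i$ and $\beta_B$,*

$$P(S)\propto\exp\Big\{\sum_{i\in S}\alpha_i+\sum_{B}\beta_B\big(|S\cap B|-\operatorname{rk}_B(S\cap B)\big)\Big\}.$$

*(c) Suppose the mapping is $K$-local, each $R_i$ contains the neighbors of $i$, and the network is connected with diameter greater than $K$. Then $P$ is balanced if and only if the treatments are independent.*

**Example 2.** Let a unit be exposed when at least $k$ other members of its village are treated, where $k\ge1$ is less than the village size. Each village is a block, with $\operatorname{rk}(S)=\min(|S|,k)$. Alternatively, let the units be the road segments of a 2-connected road map, and call a segment exposed when other treated segments connect its endpoints. This is also a block, and its balanced laws are the classical random-cluster measures.

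Part (c) shows that such cases require a closed group. On a connected network of large diameter, no choice of positive weights, thresholds or radius makes a local monotone binary exposure that responds to every neighbor compatible with any dependence at all.

### 3.3 Neighbor counts

**Theorem 3.** *Suppose Assumption 1 holds and the network is connected and not complete.*

*(a) For $G_i=c_i$, $P$ is balanced if and only if, for some real $\alpha_i$ and a single real $\beta$,*

$$P(\boldsymbol d)\propto\exp\Big\{\sum_i\alpha_id_i+\beta\sum_{i<j}A_{ij}d_id_j\Big\}.$$

*In that case $\operatorname{logit}e_i(g)=\alpha_i+\beta g$.*

*(b) Let $G_i=\varphi_i(c_i)$ for arbitrary functions $\varphi_i$. If some $\varphi_i$ gives the same value to two attainable counts, then $P$ is balanced if and only if the treatments are independent.*

Balance therefore dictates the logit link, linearity in the count, and a slope that is the same for all units. The share of treated neighbors carries the same information as the count. So on an irregular connected network, a logit propensity score with a common nonzero slope on the share is incompatible with balance.

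Counts on a long path take only three values and allow $\beta\ne0$. Theorem 2(c) therefore cannot be extended beyond two exposure levels.

## 4 The Bias When Balance Fails

One might hope that balance holds approximately even where it cannot hold exactly. The next two results limit this possibility. They place no parametric restriction on $P$.

### 4.1 Comparison with naive DID

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, the mapping is $K$-local, $|\mathcal N(i,K)|\le b$ for all $i$, and $r\ge3K$. Suppose also that either*

*(a) the mapping is binary and has no matroid block, or*

*(b) the network is connected and not complete, $G_i=\varphi_i(c_i)$, and $\varphi_i$ pools two attainable counts whenever $i$ has at least two neighbors.*

*Then there is a constant $M$, depending only on $b$ and $\varepsilon$, such that*

$$\frac1n\sum_i\delta_i^{\rm naive}\le M\cdot\frac1n\sum_i\delta_i .$$

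Along any sequence of such networks, the worst-case bias of the adjusted comparison can vanish only if that of the naive comparison vanishes too. By contrast, if the step graph has a free component $C$, a law (3) with $\beta_C\ne0$ has $\sum_i\delta_i=0<\sum_i\delta_i^{\rm naive}$. The constant $M$ grows quickly with $b$, and we do not claim that it is sharp.

### 4.2 A single exposure level

The application in Xiao and Sun (2025) estimates the direct effect only for units with at least one treated neighbor. This needs NCPT at one level alone. For that case we obtain a bound that does not involve degrees.

**Theorem 5.** *Let $G_i=\mathbf 1\{c_i>0\}$ on a connected network, and impose Assumption 1 only at $g=1$.*

*(a) $P$ is balanced at $(i,1)$ for every $i$ if and only if there are positive $\kappa,\theta_1,\dots,\theta_n$ with $P(S)=\kappa\prod_{i\in S}\theta_i$ for all $S\ne\emptyset$.*

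*(b) For every $P$ and every path of distinct units $v_0,\dots,v_m$ with $2\le m\le r$,*

$$\varepsilon\,|\operatorname{Cov}(D_{v_0},D_{v_1})|\le|\operatorname{Cov}(D_{v_0},D_{v_m})|+2\sum_{t=1}^m\delta_{v_t}(1).\tag{4}$$

*(c) The linear growth in $m$ is unavoidable. For $m\ge2$, $n\ge2m$ and $0<q\le1/(4m)$, there is a law on the $n$-cycle with $\varepsilon=1/8$ under which $\delta_i(1)\le8q$ for all $i$ and $r$, treatments at distance $m$ are independent, and neighbors have covariance at least $mq/16$.*

By (a), the only permitted departure from independence is a change in the probability that nobody is treated.

Part (b) says that approximate balance prevents correlations from decaying, whereas the asymptotic theory for network DID assumes that they decay. Suppose two neighbors have covariance $\rho\ne0$, and covariances at distance $m$ are at most $\varepsilon|\rho|/2$ in absolute value. Then $\delta_v(1)$ averages at least $\varepsilon|\rho|/(4m)$ along any shortest path of length $m$ that begins with their link. The proof uses only spillovers that involve two units.

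## 5 Strategic Selection into Treatment

A richer mapping, such as the full configuration of treatments in a $K$-neighborhood, escapes the results above. We now show that it does not give balance under a standard model of peer effects. Let $\boldsymbol D$ be the smallest solution of

$$D_j=\mathbf 1\{\nu_j\le a_j+\gamma_jc_j(\boldsymbol D)\},\qquad j\in\mathcal N.\tag{5}$$

This solution is reached by iterating best responses from the empty set.

**Assumption 3 (Log-Concave Selection).** Every $\gamma_j$ is positive. The $\nu_j$ are independent with distribution function $\Phi$, where $0<\Phi<1$ and $\log\Phi$ is strictly concave.

Normal and logistic shocks qualify. With $\gamma_j$ inversely proportional to degree, (5) is a binary game of the kind used by Leung and Loupos (2024). It is also the selection equation simulated by Xiao and Sun (2025), without their neighborhood average of shocks.

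**Theorem 6.** *Let $P$ be generated by (5) under Assumption 3, and fix a unit $i$.*

*(a) Suppose some unit is at finite distance $L\ge3$ from $i$, and $P$ is balanced at $(i,g)$ for all $g$. Then $G_i$ takes at least $L-1$ values, and the mapping is not $K$-local for any $K<L$.*

*(b) Suppose the mapping is $K$-local, degrees are at most $\Delta$, and all $(a_j,\gamma_j)$ lie in a compact set $\Theta\subset\mathbb R\times(0,\infty)$. Put $l=\max(K,2)$. If some unit is at distance $l+1$ from $i$ and $r\ge l+2$, then $\delta_i$ is at least a positive constant depending only on $(K,\Delta,\Theta,\Phi)$.*

The reason is that a chain of adopters must have been started by someone. Each additional adopter at the far end changes the odds that unit $i$ was needed to start it, and strict log-concavity keeps this change away from zero. The bound in (b) is uniform in $n$, although it may be small when $K$ is large.

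## 6 Conclusion

NCPT can be defended by arguing that the exposure mapping captures the spillovers. Our results put no restriction on assignment in that case, but correctness of a mapping cannot be tested with uniform power (Gao et al. 2026).

It can instead be defended by arguing that the mapping captures the dependence in treatment. We have shown that this second argument amounts to a specific model of assignment. On a connected network of large diameter, the model is independence for the usual binary and binned exposures, and a one-parameter Ising interaction for exact counts. Given a model for the $\alpha_i$, these restrictions on the propensity score can be checked without outcome data.

Our results concern population contrasts and worst cases over spillovers, so the bias in a given application may be smaller. We have also treated a single adoption date. Staggered designs allow conditioning on lagged exposures, and their classification remains open.

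## References

Aizenman, M. and Lebowitz, J. L. (1988). Metastability effects in bootstrap percolation. *Journal of Physics A* 21, 3801–3813.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B* 36, 192–236.

Brook, D. (1964). On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. *Biometrika* 51, 481–483.

Fortuin, C. M. and Kasteleyn, P. W. (1972). On the random-cluster model I. *Physica* 57, 536–564.

Fredrickson, G. H. and Andersen, H. C. (1984). Kinetic Ising model of the glass transition. *Physical Review Letters* 53, 1244–1247.

Gao, C., Harshaw, C., Sävje, F. and Wang, Y. (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.

Kelly, F. P. and Ripley, B. D. (1976). A note on Strauss's model for clustering. *Biometrika* 63, 357–360.

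Leung, M. P. (2026). Identifying treatment and spillover effects using exposure contrasts. arXiv:2403.08183.

Leung, M. P. and Loupos, P. (2024). Graph neural networks for causal inference under network confounding. arXiv:2211.07823.

Owusu, J. and Avila Márquez, M. (2026). Causal identification under interference: The role of treatment assignment independence. arXiv:2604.22532.

Oxley, J. (2011). *Matroid Theory*, 2nd ed. Oxford University Press.

Roth, J. and Sant'Anna, P. H. C. (2023). When is parallel trends sensitive to functional form? *Econometrica* 91, 737–747.

Sato, A. and Sugasawa, S. (2026). Difference-in-differences under local dependence on networks. arXiv:2602.01631.

Sävje, F. (2024). Causal inference with misspecified exposure mappings: Separating definitions and assumptions. *Biometrika* 111, 1–15.

Schröder, M., Oprescu, M., Feuerriegel, S. and Kallus, N. (2026). Causal inference on networks under misspecified exposure mappings: A partial identification framework. arXiv:2602.03459.

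Sokal, A. D. (2005). The multivariate Tutte polynomial (alias Potts model) for graphs and matroids. In *Surveys in Combinatorics 2005*, 173–226. Cambridge University Press.

Strauss, D. J. (1975). A model for clustering. *Biometrika* 62, 467–475.

Xiao, Z. and Sun, K. (2025). Difference-in-differences under network interference. arXiv:2509.24259.

Xu, R. (2023). Difference-in-differences with interference. arXiv:2306.12003.

## Appendix A: Proofs of Results

### Proof of Proposition 1:

After $s$ is added, the violation of NCPT is a fixed number plus $B_i(g;s)$. The functional $B_i(g;\cdot)$ is linear. It is identically zero exactly when $\boldsymbol D_{-i}$ has the same law given $(D_i,G_i)=(1,g)$ as given $(0,g)$, which is balance. Otherwise its level sets are affine hyperplanes. ∎

### Proof of Theorem 1:

We first record the standard converse to (2).

**Lemma 1.** *Suppose functions $f_i$ satisfy $\partial_jf_i=\partial_if_j$ for all $i\neq j$. Then $H(S)=\sum_{i\in S}f_i(S\cap\{1,\dots,i-1\})$ satisfies $\partial_iH=f_i$.*

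*Proof.* For an ordering $i_1,i_2,\dots$ of a set, form $\sum_tf_{i_t}(\{i_1,\dots,i_{t-1}\})$. The hypothesis says that $f_i(U)+f_j(U+i)=f_j(U)+f_i(U+j)$. Swapping consecutive elements therefore leaves the sum unchanged, so the sum does not depend on the ordering. Now order $S+i$ with $i$ last. ∎

Let $C$ be free. Since $\sigma_i(S,j)$ and $\sigma_j(S,i)$ lie in the same component and $*\notin C$,

$$\partial_jG_i^C(S)=\mathbf 1\{\sigma_i(S,j)\in C\}=\mathbf 1\{\sigma_j(S,i)\in C\}=\partial_iG_j^C(S).$$

Lemma 1 gives $\partial_iT_C=G_i^C$. Under (3), therefore, $\partial_i\log P=\alpha_i+\sum_C\beta_CG_i^C$. This is a function of $G_i$, so $P$ is balanced and $\lambda_i$ has the stated form.

Conversely, let $P$ be balanced. Define a function on the step graph by

$$\beta(i,g)=\operatorname{logit}e_i(g)-\operatorname{logit}e_i(g-1),\qquad\beta(*)=0.\tag{6}$$

Then $\partial_j\lambda_i(S)=\beta(\sigma_i(S,j))$. By (2), $\beta$ is constant on components, so it vanishes outside the free ones. Call its value on a free component $\beta_C$, and put $\alpha_i=\lambda_i(\emptyset)$. Summing over steps gives $\lambda_i=\alpha_i+\sum_C\beta_CG_i^C$. By (1), $\log P$ has the same increments as the exponent in (3), so the two differ by a constant.

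The parameters are unique because they are recovered from the $e_i(g)$. Under independence $e_i(g)$ does not depend on $g$, so all $\beta_C$ vanish. If all $\beta_C$ vanish, (3) is a product law. ∎

### Proof of Theorem 2:

We use two standard facts (Oxley 2011, Sections 1.4 and 4.1).

- **(M1)** A set $S$ spans $u\notin S$ if and only if some circuit $Z$ satisfies $u\in Z\subseteq S+u$.
- **(M2)** For distinct $u,v,w$, if $u,v$ share a circuit and $v,w$ share a circuit, then so do $u,w$.

A unit with nonconstant $G_i$ has exactly one step, which we identify with the unit. If the step $u$ is not adjacent to $*$, then $\partial_vG_u(S)=1$ implies $\partial_uG_v(S)=1$. In that case its neighbors in the step graph are exactly the elements of $R_u$.

**Lemma 2.** *Let $V$ be a set of steps, none adjacent to $*$. There is a matroid on $V$ with $G_u(S)=\mathbf 1\{S\text{ spans }u\}$ for all $u\in V$ and $S\subseteq V-u$. If $R_u\subseteq V$, then $R_u$ is the set of other elements that share a circuit with $u$.*

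*Proof.* For $u,v\in V$, the implication above holds in both directions, so $\partial_vG_u=\partial_uG_v$. Lemma 1, applied to subsets of $V$, gives $T$ with $T(\emptyset)=0$ and $\partial_uT=G_u$. The function $\operatorname{rk}(S)=|S|-T(S)$ has increments $1-G_u(S)$. These lie in $\{0,1\}$ and are nonincreasing in $S$, so $\operatorname{rk}$ defines the required matroid.

No circuit contains another. By (M1), the minimal sets $S\subseteq V-u$ with $G_u(S)=1$ are therefore the sets $Z-u$, for circuits $Z\ni u$. A monotone Boolean function depends on a coordinate exactly when that coordinate lies in one of its minimal true sets. This proves the last claim. ∎

Let $C$ be a free component. Then $\emptyset\neq R_u\subseteq C$ for all $u\in C$, and Lemma 2 applies with $V=C$. Adjacency in $C$ means sharing a circuit. Since $C$ is connected, (M2) shows that all pairs share a circuit. Hence $C$ is a matroid block, $R_u=C-u$, and $T_C(S)=|S\cap C|-\operatorname{rk}_C(S\cap C)$.

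Conversely, let $B$ be a matroid block. For $u,v\in B$, both $\partial_vG_u(S)$ and $\partial_uG_v(S)$ equal $-\partial_u\partial_v\operatorname{rk}_B(S\cap B)$. For $u\in B$ and $v\notin B$, we have $\partial_vG_u=0$. So no edge of the step graph leaves $B$. Connectedness of the matroid and (M1) give $R_u=B-u$, so $B$ is a single free component.

Matroid blocks and free components thus coincide. This proves (a), and (b) follows from Theorem 1.

For (c), a block would contain every neighbor of each of its members, so it would equal $\mathcal N$. Then $\mathcal N-i=R_i\subseteq\mathcal N(i,K)$ for all $i$, contrary to the diameter condition. There are no blocks, and (b) gives the claim. ∎

### Proof of Theorem 3:

(a) For counts, $\sigma_i(S,j)\ne*$ exactly when $i$ and $j$ are neighbors. Hence no step is adjacent to $*$. Call a unit *open* if it has two non-adjacent neighbors. We show two facts.

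*(i) Consecutive steps of an open unit have a common neighbor in the step graph.* Let $j,k$ be non-adjacent neighbors of $i$, and let $1\le g<\deg(i)$. Choose a set $S$ of $g-1$ other neighbors of $i$. Then $\sigma_i(S,j)=(i,g)$ and $\sigma_i(S+k,j)=(i,g+1)$. Their partners $\sigma_j(S,i)$ and $\sigma_j(S+k,i)$ coincide, because $k$ is not a neighbor of $j$.

*(ii) Every step of a unit that is not open is adjacent to a step of an open unit.* If $i$ is not open, $\mathcal N(i,1)$ is a clique, so it is not the whole network. By connectedness, some neighbor $j$ of $i$ has a neighbor outside $\mathcal N(i,1)$, and this $j$ is open. Every step of $i$ has the form $\sigma_i(S,j)$, and so is adjacent to a step of $j$.

Taking $S=\emptyset$ joins $(i,1)$ to $(j,1)$ for every link. Together with (i) and (ii), this shows that all steps form one free component $C$. Then $G_i^C=c_i$, and $T_C(S)$ is the number of links inside $S$. Theorem 1 gives (a).

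(b) If $P$ is balanced for $\varphi_i(c_i)$, then by (1) it is positive and balanced for $c_i$. Part (a) gives $\lambda_i=\alpha_i+\beta c_i$. For some $i$ this takes the same value at two different counts, so $\beta=0$. Independent treatments are balanced for every mapping. ∎

### Proof of Theorem 4:

Direct calculation gives

$$\mathbb E\big[(D_i-e_i(g))\mathbf 1\{G_i=g\}\,s\big]=\mathbb P(D_i=1,G_i=g)\,(1-e_i(g))\,B_i(g;s).\tag{7}$$

Summing over $g$ shows that every $[0,1]$-valued $s$ of range $r$ at $i$ satisfies

$$\big|\mathbb E[(D_i-e_i(G_i))\,s]\big|\le\delta_i.\tag{8}$$

This yields an approximate form of (2).

**Lemma 3.** *Under the conditions of Theorem 4, for $j\in\mathcal N(i,K)-i$ and $S\subseteq\mathcal N-i-j$,*

$$|\partial_j\lambda_i(S)-\partial_i\lambda_j(S)|\le8\varepsilon^{-2b-1}\sum_{k\in\mathcal N(i,2K)}\delta_k .$$

*Proof.* Let $Z=\mathcal N(i,K)\cup\mathcal N(j,K)$. It lies in $\mathcal N(i,2K)$ and has at most $2b$ elements, any two within distance $3K\le r$. Put $\eta=\sum_{k\in Z}\delta_k$ and $\kappa=\varepsilon^{2b}/2$. It suffices to bound the left side by $4\eta/(\varepsilon\kappa)$. If $\eta>\kappa$, this follows from $|\lambda_k|\le\log(1/\varepsilon)\le1/\varepsilon$.

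Suppose $\eta\le\kappa$. If $k\in Z$ and the event $E$ is determined by treatments in $Z-k$, then (8) gives $\mathbb P(E,D_k=x)\ge\varepsilon\mathbb P(E)-\delta_k$ for $x=0,1$. By induction, every configuration on $Z$ has probability at least $\varepsilon^{2b}-\eta\ge\kappa$.

Let $P_{xy}$ be the probability that $D_i=x$, $D_j=y$, and the rest of $Z$ agrees with $S$. Given $y$, the value $e$ of $e_i(G_i)$ is determined, and (8) gives $|(1-e)P_{1y}-eP_{0y}|\le\delta_i$. Both terms are at least $\varepsilon\kappa$, so

$$|\log(P_{1y}/P_{0y})-\operatorname{logit}e|\le\delta_i/(\varepsilon\kappa).$$

Thus $\partial_j\lambda_i(S)$ is within $2\delta_i/(\varepsilon\kappa)$ of $\log\{P_{11}P_{00}/(P_{10}P_{01})\}$. By symmetry, $\partial_i\lambda_j(S)$ is within $2\delta_j/(\varepsilon\kappa)$ of the same number. ∎

Next we show that every step is within $L=\max(3,2b)$ edges of $*$.

In case (a), suppose the step $i$ is more than three edges from $*$. Let $V$ be the set of steps within two edges of $i$. None of them is adjacent to $*$, so Lemma 2 applies. Moreover, $R_i\subseteq V$ and $R_j\subseteq V$ for $j\in R_i$. If $j\in R_i$ and $k\in R_j-i$, then Lemma 2 and (M2) give $k\in R_i$. Hence $R_i+i$ is a free component, and so a matroid block. This contradicts (a).

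In case (b), map each step $(i,c)$ of the exact count to $(i,\varphi_i(c))$ if $\varphi_i(c)>\varphi_i(c-1)$, and to $*$ otherwise. This map sends edges to edges, and its image contains every step of $G$. Each open unit has a count step that is sent to $*$. By (i) and (ii) in the proof of Theorem 3, every count step is within $2b$ edges of such a step. This proves the claim.

Now define $\beta$ by (6). Adjacent steps belong to units within distance $K$ of each other. Applying Lemma 3 along a shortest path from $(i,g)$ to $*$ gives

$$|\beta(i,g)|\le8L\varepsilon^{-2b-1}\sum_{k\in\mathcal N(i,(L+1)K)}\delta_k.$$

Unit $i$ has at most $b$ steps, and the logistic function is 1-Lipschitz. So $\omega_i=\max_ge_i(g)-\min_ge_i(g)$ is at most $b$ times the right side.

Let $p_i=\mathbb P(D_i=1)$. It is an average of the $e_i(g)$, so (8) gives $|\operatorname{Cov}(D_i,s)|\le\delta_i+\omega_i$. Dividing by $p_i(1-p_i)\ge\varepsilon^2$ gives $\delta_i^{\rm naive}\le(\delta_i+\omega_i)/\varepsilon^2$. Each $k$ lies in at most $b^{L+1}$ of the sets $\mathcal N(i,(L+1)K)$. Summing over $i$ proves the theorem with $M=\varepsilon^{-2}(1+8Lb^{L+2}\varepsilon^{-2b-1})$. ∎

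### Proof of Theorem 5:

Write $e_i=e_i(1)$.

(a) Balance at $(i,1)$ says that $P(S+i)=\theta_iP(S)$ whenever $S\subseteq\mathcal N-i$ contains a neighbor of $i$, with $\theta_i=e_i/(1-e_i)$. The stated laws have this property. Conversely, the property says that $P(S)/\prod_{i\in S}\theta_i$ is unchanged when a neighbor of $S$ is added to $S$. Every nonempty set can be grown to $\mathcal N$ in this way, so the ratio is the same for all nonempty sets. It is positive by overlap.

(b) Let $\phi=D_{v_0}-\mathbb ED_{v_0}$, and let $i,j$ be consecutive units among $v_1,\dots,v_m$. The function $D_j\phi$ has range $r$ at $i$ and vanishes unless $G_i=1$. Its values lie in an interval of length one, and $B_i(1;\cdot)$ is unaffected by adding a constant. Since $\mathbb P(D_i=1,G_i=1)\le e_i$, equation (7) and its counterpart at $j$ give

$$|\mathbb E[(D_i-e_i)D_j\phi]|\le e_i\delta_i(1),\qquad|\mathbb E[(D_j-e_j)D_i\phi]|\le e_j\delta_j(1).$$

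Subtracting the two expectations cancels $\mathbb E[D_iD_j\phi]$. Dividing by $e_ie_j$, we get

$$\Big|\frac{\operatorname{Cov}(D_{v_0},D_i)}{e_i}-\frac{\operatorname{Cov}(D_{v_0},D_j)}{e_j}\Big|\le\frac{\delta_i(1)+\delta_j(1)}{\varepsilon}.$$

Sum along the path, and use $e_{v_1}\le1$ and $e_{v_m}\ge\varepsilon$, to obtain (4).

(c) Index the units modulo $n$. Take independent $\zeta_x\sim\text{Bernoulli}(q)$ and $\xi_i\sim\text{Bernoulli}(1/2)$, and set

$$U_i=\prod_{x=i}^{i+m-1}(1-\zeta_x),\qquad D_i=\xi_iU_i.$$

Treatments at distance $m$ use disjoint variables, so they are independent. Since $(1-q)^{2m}\ge1/2$,

$$\operatorname{Cov}(D_i,D_{i+1})=\tfrac14\big[(1-q)^{m+1}-(1-q)^{2m}\big]\ge\tfrac18(m-1)q\ge mq/16.$$

Also $\mathbb P(U_i=1,G_i=1)\ge(1-q)^{m+1}/2\ge1/4$. Because $\xi_i$ is independent of $(U_i,\boldsymbol D_{-i})$, both events $\{D_i=d,G_i=1\}$ have probability at least $1/8$. This gives the overlap bound.

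The event $\{U_i=0,G_i=1\}$ requires $\zeta_i=\xi_{i+1}=1$ or $\zeta_{i+m-1}=\xi_{i-1}=1$, so it has probability at most $q$. Let $\mu$ be the law of $\boldsymbol D_{-i}$ given $U_i=G_i=1$. Given $(D_i,G_i)=(1,1)$, the law of $\boldsymbol D_{-i}$ is $\mu$. Given $(0,1)$, it is a mixture that puts weight at least $1-8q$ on $\mu$. Hence $\delta_i(1)\le8q$. ∎

### Proof of Theorem 6:

Put $F_j(c)=\Phi(a_j+\gamma_jc)$. Say that $S$ *fills* if best responses within $S$, with all other units held untreated, end with all of $S$ treated. This is the notion of an internally spanned set from bootstrap percolation (Aizenman and Lebowitz 1988). Let $w(S)$ be the probability that $S$ fills.

By monotonicity, $\boldsymbol D=S$ exactly when $S$ fills and no unit outside $S$ wants to adopt against $S$. These conditions involve disjoint sets of shocks, so

$$P(S)=w(S)\prod_{j\notin S}\big(1-F_j(c_j(S))\big)>0.\tag{9}$$

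Moreover, $w(S\cup T)=w(S)w(T)$ when $S$ and $T$ are disjoint and no link joins them.

(a) Let $i=v_0,v_1,\dots,v_L$ be a shortest path, and let $S_t=\{v_1,\dots,v_t\}$. Write $W_t=w(S_t+i)$ and, for $t\ge1$, $W_t'=w(S_t)$. By (9),

$$O_t:=\frac{P(S_t+i)}{P(S_t)}=\frac{W_t}{W'_t}\cdot\frac1{1-F_i(1)}\prod_{j:\,A_{ij}=1,\ j\ne v_1}\frac{1-F_j(c_j(S_t)+1)}{1-F_j(c_j(S_t))}.$$

No neighbor of $i$ is linked to $v_t$ for $t\ge3$. The factor multiplying $W_t/W_t'$ is therefore the same for all $t\ge2$.

Define $V_t$ and $V_t'$ like $W_t$ and $W_t'$, but with $v_t$ credited with one extra treated neighbor. A shortest path has no chords, so the only neighbor of $v_t$ in $S_t+i$ is $v_{t-1}$. If $v_t$ adopts without $v_{t-1}$, it acts as an extra treated neighbor for $v_{t-1}$. If it adopts only after $v_{t-1}$, it is of no help to the others. Hence

$$\begin{pmatrix}W_t\\V_t\end{pmatrix}=\begin{pmatrix}F_{v_t}(1)-F_{v_t}(0)&F_{v_t}(0)\\F_{v_t}(2)-F_{v_t}(1)&F_{v_t}(1)\end{pmatrix}\begin{pmatrix}W_{t-1}\\V_{t-1}\end{pmatrix},$$

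starting from $(W_0,V_0)=(F_i(0),F_i(1))$. The primed quantities obey the same recursion, with the convention $(W_0',V_0')=(0,1)$.

The determinant of the matrix is $Q_t=F_{v_t}(1)^2-F_{v_t}(0)F_{v_t}(2)$. It is positive because $\log\Phi$ is strictly concave and $\gamma_{v_t}>0$. Taking determinants gives $W_tV_t'-V_tW_t'=F_i(0)Q_1\cdots Q_t$. The first row of the recursion then yields

$$W_{t+1}W_t'-W_tW_{t+1}'=-F_i(0)\,F_{v_{t+1}}(0)\,Q_1\cdots Q_t<0.$$

Thus $O_2>O_3>\dots>O_L$. Under balance, $O_t$ is a function of $G_i(S_t)$, so the $L-1$ values $G_i(S_2),\dots,G_i(S_L)$ are distinct. In particular, $G_i$ depends on $v_L$. This proves (a).

(b) Take $L=l+1$ above. For $t\in\{l,l+1\}$, let $E_t$ be the event that the treated units in $\mathcal N(i,l+2)-i$ are exactly $S_t$. A unit outside this ball is linked neither to the path nor to a neighbor of $i$. By (9), therefore,

$$\pi_t:=\mathbb P(D_i=1\mid E_t)=O_t/(1+O_t).$$

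Both events give the same exposure $g$, because $l\ge K$. Inequality (8) uses only (7), and it gives $|\pi_t-e_i(g)|\,\mathbb P(E_t)\le\delta_i$. Hence

$$2\delta_i\ge(\pi_l-\pi_{l+1})\min_t\mathbb P(E_t).$$

The event $E_t$ occurs if every unit of $S_t$ adopts unaided and every other unit of $\mathcal N(i,l+2)-i$ would refuse even with $\Delta$ treated neighbors. This bounds $\mathbb P(E_t)$ below in terms of $(K,\Delta,\Theta,\Phi)$. The difference $\pi_l-\pi_{l+1}$ is a positive continuous function of the parameters of the units in the ball. The ball has finitely many possible shapes and $\Theta$ is compact, so this difference is bounded below as well. ∎
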